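# Conflicting Cardinalities in Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each latent variable of a hierarchical latent class model clusters the data. The least number of states it can have, when the other latent variables are unrestricted, is its local cardinality. We ask whether small local cardinalities guarantee a small model when the structure may be chosen freely. They do not. We construct distributions on $N$ binary variables for which every latent variable of every structure of a given bounded degree has local cardinality polynomial in $N$. Yet every model, whatever its structure, has a latent variable with $2^{\Omega(N)}$ states. The lower bound extends to all sum-product networks. When the local cardinalities are at most two, we show that the loss is only linear in the degree.

**Keywords:** Latent class models, latent tree models, parsimony, nonnegative rank, sum-product networks

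## 1. Introduction

A *latent class (LC)* model explains the dependence among categorical *manifest variables* by one latent variable, whose states are read as clusters. A *hierarchical latent class (HLC)* model has a tree of latent variables, with the manifest variables at the leaves (Zhang, 2004). It therefore offers several clusterings at once.

Zhang's learning algorithm has two levels. The outer level chooses a structure, and the inner level determines the cardinalities of its latent variables. This suggests that, once the structure is fixed, each latent variable has a number of states that it needs. There is a natural candidate for that number. Deleting a latent node divides the manifest variables into groups, and the node must have enough states to make those groups conditionally independent. We call the least such number its *local cardinality*.

Different latent variables may be unable to attain their local cardinalities together. One might hope that the outer level of the search can avoid such a conflict by moving to another structure. This leads to our question. *If every latent variable of every structure of small degree can be small on its own, must there be one structure in which all of them are small together?*

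### 1.1 Our Work

The answer is no, and the gap is exponential. For each fixed $k$ we construct strictly positive distributions on $N$ binary variables with two properties.

1. However the variables are divided into $k$ groups, a latent variable with $N^{O(1)}$ states makes the groups independent.
2. Every HLC model of the distribution has a latent variable with $2^{\Omega(N)}$ states.

The exponent has the largest possible order, because $2^N$ states always suffice. We prove the lower bound for sum-product networks, so it also holds when the tree may vary with the latent states.

We also settle the case of local cardinalities at most two, up to a factor of two. There, $2(d-1)$ states suffice for a node with $d$ neighbors, and $d$ can be necessary.

### 1.2 Related Literature

If parameters may be negative, there is no conflict: the least ranks on the edges of a tree are attained simultaneously (Nisan, 1991; Ye and Lim, 2018). The underlying intersection property fails for nonnegative Tucker decompositions (Alexandrov *et al.*, 2019). Under nondegeneracy assumptions, nonnegative ranks have been used to recover latent hierarchies (Kong *et al.*, 2024).

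The two closest results come from complexity theory. Fournier *et al.* (2019), answering a question of Nisan, show that the nonnegative ranks at the cuts of a chain do not determine the size of a nonnegative model on that chain. Their result concerns one order of the variables. Part (2026) gives tensors whose matrix flattenings all have polynomial nonnegative rank, while the nonnegative tensor rank is exponential. In our terms, that is a lower bound for LC models. Our theorem covers all groupings into $k$ parts in its upper bound, and all trees and circuits in its lower bound. Related gaps for supports, as opposed to probabilities, are due to Hromkovič *et al.* (2002) and Draisma *et al.* (2011).

Our proof borrows several ideas. Shifted counts of violated constraints are studied by Kothari *et al.* (2017) and Hrubeš (2019). Our truncated weight function is a form of pseudo-calibration (Barak *et al.*, 2019), which de Rezende *et al.* (2023) apply to rectangles. We split rectangles by restoring density (Göös *et al.*, 2016, 2017), combined with a closure operation in the style of Hrushovski (1993) and Alekhnovich and Razborov (2001). The new ingredient is a system of constraints that is contradictory within every large group of variables, together with a single weight function that works against all partitions into small groups.

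### 1.3 Organization of Paper

Section 2 defines local cardinalities and treats the case of two states. Section 3 states the main theorem. Section 4 constructs the distribution, and Section 5 proves the lower bound. Section 6 lists open questions.

## 2. HLC Models and Local Cardinalities

A *structure* is a tree whose leaves are the manifest variables and whose other nodes are latent. An HLC model is a Bayesian network on such a tree, rooted at a latent node. The choice of root does not affect which distributions can be represented (Zhang, 2004, Theorem 2). A *model of $P$* is an HLC model whose marginal on the manifest variables is $P$.

### 2.1 Local Cardinalities

Let $\pi$ be a partition of the manifest variables into groups. A *$\pi$-product* is a product of nonnegative functions, one for each group. Let $\operatorname{rank}_\pi(P)$ be the least number of $\pi$-products that sum to $P$.

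Deleting a latent node $Z$ from a structure yields a partition $\pi(Z)$. The *local cardinality* of $Z$ is $\operatorname{rank}_{\pi(Z)}(P)$. The groups of $\pi(Z)$ are independent given $Z$, so no model of $P$ with this structure gives $Z$ fewer states. The next lemma shows that this bound is attained.

**Lemma 1** *Let $\pi$ be the partition obtained by deleting a nonempty set of latent nodes from a structure. Then $P$ has a model with that structure in which each of these nodes has $\operatorname{rank}_\pi(P)$ states.*

**Proof:** Normalizing the $\pi$-products gives a variable $W$ with $\operatorname{rank}_\pi(P)$ states, given which the groups are independent. Let each deleted node be a copy of $W$. Let every other latent node record $W$ and all manifest variables of its own component. Root the tree at a deleted node. On an edge that enters a component, draw the manifest variables of that component given $W$. On every other edge the child is a function of the parent. Q.E.D.

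### 2.2 The Case of Two States

Conflicts occur in very small models. With $t=2$, the following distribution is uniform on seven patterns of four binary variables. It has models with cardinalities $(2,3)$ and $(3,2)$, and none with $(2,2)$.

**Theorem 1** *Let $X_1$ and $X_2$ be adjacent latent nodes, each with $t\ge2$ binary manifest neighbors. Let $P$ be uniform on the patterns $(y,y')\in\{0,1\}^t\times\{0,1\}^t$ with $y=0$ or $y'=0$. Then $P$ has a model with cardinalities $(c_1,c_2)$ if and only if $\min(c_1,c_2)\ge2$ and $\max(c_1,c_2)\ge t+1$.*

**Proof:** Up to scale, $P=[y=0][y'\ne0]+[y'=0]$. The indicator $[y'\ne0]$ is a sum of $t$ fully factorized functions, one for each position of the first 1. This gives $(2,t+1)$, and symmetry gives $(t+1,2)$.

Conversely, take any model of $P$. Both cardinalities are at least two because the halves are dependent. Call a state *silent* if it emits the zero pattern surely. In each pair of states of positive probability, at least one is silent.

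Scale $P$ to equal 1 on its support. Let $g(y)[y'=0]$ and $[y=0]g'(y')$ be the contributions of the non-silent states of $X_1$ and $X_2$. Then $g$ and $g'$ equal 1 away from zero, and $g(0)+g'(0)\le1$. We may assume $g(0)<1$, so that $g$ has total mass $w<2^t$. Under $g/w$, any two coordinates have covariance
$$\frac{2^{t-2}}{w}\Big(1-\frac{2^t}{w}\Big)<0.$$
In a mixture of $c$ product distributions, these covariances are inner products of $t$ vectors in $\mathbb R^{c-1}$. That space holds at most $c$ vectors with pairwise negative inner products. Hence $X_1$ has at least $t$ non-silent states. It also has a silent state, since $y'\ne0$ occurs. Q.E.D.

Up to a factor of two, this is the worst case. As in Allman *et al.* (2015), the useful fact is that a closed pointed cone in the plane has two generators.

**Theorem 2** *Suppose that every latent node of a structure has local cardinality at most two. Then $P$ has a model with that structure in which each latent node with $d$ neighbors has at most $2(d-1)$ states.*

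**Proof:** Root the structure. For a non-root node $X$, fix the manifest variables outside its subtree in all possible ways, and let $\mathcal V_X$ be the span of the resulting slices of $P$. The hypothesis at the parent of $X$ gives $\dim\mathcal V_X\le2$. So the cone $\mathcal C_X$ of nonnegative members of $\mathcal V_X$ has at most two generators.

Let $Z$ be a latent node with children $X_1,\dots,X_t$. Call a function *simple* if it is a product of members of $\mathcal C_{X_1},\dots,\mathcal C_{X_t}$. Write $P$ as a shortest sum of $\pi(Z)$-products. The factors belonging to $X_j$ lie in $\mathcal V_{X_j}$. This is clear if there is one term. If there are two, it holds because the complementary factors are linearly independent; otherwise the terms could be merged.

If $Z$ is the root, $P$ is thus a sum of at most two simple functions. Otherwise $\mathcal V_Z$ lies in the span of two simple functions, and we claim that each $g\in\mathcal C_Z$ is a sum of at most $t$ simple functions. This is immediate if $t=1$ or if both coefficients of $g$ are nonnegative.

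In the remaining case $g=\prod_j a_j-\prod_j a'_j$, where both products are simple and nonzero. Since $g\ge0$, each $a'_j$ vanishes wherever $a_j$ does, and $\prod_j\max(a'_j/a_j)\le1$. We can therefore rescale the factors so that $a'_j\le a_j$ for all $j$. The claim follows from
$$g=\sum_{j=1}^t a'_1\cdots a'_{j-1}(a_j-a'_j)a_{j+1}\cdots a_t .$$

Take as states of $Z$ the normalized simple functions used for the generators of $\mathcal C_Z$, or for $P$ at the root. There are at most $2(d-1)$ of them. Each factor of a state is either a distribution of a manifest child or a mixture of the states of a latent child. These distributions and mixing weights define a model of $P$. Q.E.D.

## 3. A Conflict That No Structure Resolves

A *sum-product network* (Poon and Domingos, 2011) is a directed acyclic graph with one output and three kinds of nodes. The *scope* of a node is the set of variables that occur at or below it.

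1. An input node is a nonnegative function of one variable.
2. A sum node is a nonnegative linear combination of children with equal scopes.
3. A product node is a product of children with disjoint scopes.

**Theorem 3** *For every $k\ge2$ there are constants $C,c>0$ such that, for arbitrarily large $N$, some strictly positive distribution $P$ on $N$ binary variables has the following properties.*

1. *$\operatorname{rank}_\pi(P)\le N^C$ for every partition $\pi$ into at most $k$ groups.*
2. *Every sum-product network that computes $P$ has at least $2^{cN}$ edges.*

**Corollary 1** *Let $P$ be as in Theorem 3. In every structure, any set of latent nodes whose degrees sum to at most $k$ can simultaneously be given at most $N^C$ states in a model of $P$. Nevertheless, every model of $P$ has a latent variable with $2^{\Omega(N)}$ states.*

**Proof:** Deleting such a set leaves at most $k$ components, so the first statement follows from Lemma 1.

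Now take a model whose latent cardinalities are at most $w$. After summing out the latent nodes of degree two, the tree has $O(N)$ nodes. The recursion that computes $P$ from the leaves to the root is a sum-product network with $O(Nw^2)$ edges. Hence $w=2^{\Omega(N)}$. Q.E.D.

The proof of Theorem 3 uses only one property of networks. It is a variant of a standard decomposition (Valiant, 1980; Martens and Medabalimi, 2014).

**Lemma 2** *Let $f$ be a function of $N$ variables computed by a sum-product network with $\sigma$ nodes, each having at most two children. Let $\varepsilon N\ge1$ and $K=2/\varepsilon+1$. Then $f$ is a sum of at most $\sigma^K$ terms, each a $\pi$-product for some partition $\pi$ into at most $K$ groups of size at most $\varepsilon N$. The partition may depend on the term.*

**Proof:** A *parse tree* starts at the output and follows one child of each sum node and all children of each product node. Its value is the product of its weights and input functions, and $f$ is the sum of these values. A parse tree has exactly one input node for each variable.

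Work upward through a parse tree. The *load* of a node is the number of variables in its scope that are not in the scope of a marked proper descendant. Mark a node when its load exceeds $\varepsilon N/2$, and always mark the output. Every load is at most $\varepsilon N$. The loads of the marked nodes sum to $N$, so at most $K$ nodes are marked.

Cut the tree just above each marked node. The set of marked nodes determines, through their scopes, which variables belong to each fragment and which marked nodes hang from it. The marking rule acts on each fragment separately. Hence corresponding fragments of parse trees with the same marked set can be exchanged freely. The total value of those trees is therefore a product of one nonnegative function per fragment. There are at most $\sigma^K$ marked sets. Q.E.D.

## 4. Constructing the Distribution

The distribution will be essentially the number of failed tests in a random list, minus a constant. Every large group of variables contains enough failed tests to absorb the subtraction by itself. This gives the upper bound. Section 5 shows that small groups cannot share this task efficiently.

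### 4.1 Constants

Fix $k\ge2$ and put
$$A=16k^2,\qquad \theta=A^{125},\qquad L=A^{600},\qquad \varepsilon=\frac1{8L^2},\qquad K=\frac2\varepsilon+1 .$$
Choose $\gamma>0$, then $\eta>0$, and then $q=2^b$, so that
$$16k^2L^2(2\gamma)^{1/16}\le\tfrac12,\qquad \gamma\ln A\le\varepsilon, \tag{1}$$
$$2^{3000/\gamma}(K\eta)^2\le A^{-500}, \tag{2}$$
$$(4\theta^2/\eta)\,q^{-1/16}\le(16A)^{-1}. \tag{3}$$
All of these depend only on $k$. From now on $n$ is sufficiently large, and
$$r=\lceil\log_2n\rceil,\quad m=(4k^2)^r,\quad M=mL^{2r},\quad \mu=4^r/8,\quad s=\Big\lfloor\frac{\gamma n}{2500r}\Big\rfloor,\quad D=500s .$$
The numbers $m$, $M$ and $\mu$ are polynomial in $n$ and at least $n^2/8$. Moreover
$$2m+1\le(A/2)^r,\qquad \gamma n/6\le rD\le\gamma n/5. \tag{4}$$

### 4.2 Tests

There are $n$ *sites*. Site $i$ has $L$ *blocks*, written $(i,1),\dots,(i,L)$. Each block $u$ has $q$ binary manifest variables $Y_{u,a}$, one for each *value* $a\in\mathbb F_2^b$. Thus $N=nLq$.

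A *test* $j$ consists of a bit $\beta_j$ and $r$ pairs of *slots*, each slot holding a block. When its blocks $u$ are given values $z_u$, its sign is
$$\chi_j=(-1)^{\beta_j+\sum_{(u,v)}\langle z_u,z_v\rangle},$$
where the sum runs over its pairs. The test *fails* if $\chi_j=-1$.

A *labeling* $\ell\in\{1,\dots,L\}^n$ selects the block $(i,\ell_i)$ at each site $i$. A test is *active* if all its blocks are selected. Given a coloring of the blocks, a test is *bad* if more than $r/2$ of its pairs are monochromatic.

**Lemma 3** *There is a list of $M$ tests with the following properties.*

- *(T1) For every set of at least $n/k$ blocks and all values on them, at least $2\mu$ tests lie inside the set and fail.*
- *(T2) Every labeling has at most $2m$ active tests.*
- *(T3) Every coloring of the blocks with $K$ colors, each used at most $2\varepsilon nL$ times, has at most $2mL^r$ bad tests.*
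- *(T4) Any $t\le\gamma n/r$ tests involve at least $31rt/16$ distinct sites.*

**Proof:** Choose all slots and all bits $\beta_j$ independently and uniformly. For a sum $X$ of independent indicators, Chernoff's bounds give $\Pr[X\le\nu/2]\le e^{-\nu/8}$ when $\mathbb EX\ge\nu$, and $\Pr[X\ge2\nu]\le e^{-\nu/3}$ when $\mathbb EX\le\nu$.

The expected count in (T1) is at least $M(kL)^{-2r}/2=4\mu$. In (T2) it is $m$. In (T3), a pair is monochromatic with probability at most $2\varepsilon$. A test is thus bad with probability at most $2^r(2\varepsilon)^{r/2}=L^{-r}$, and the expected count is at most $mL^r$. Each instance of (T1)–(T3) therefore fails with probability $e^{-\Omega(n^2)}$, and there are only $e^{O(n)}$ instances.

If $t$ tests violate (T4), more than $rt/16$ of their $2rt$ slots repeat an earlier site. Each slot does so with conditional probability at most $2\gamma$. By (1), the probability that some $t$ tests violate (T4) is at most
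$$M^t\,4^{rt}(2\gamma)^{rt/16}\le2^{-rt}.$$
The sum over $t\ge1$ tends to zero. Q.E.D.

Fix such a list.

### 4.3 The Distribution

For each test, and each assignment $z$ of values to its distinct blocks that makes it fail, form the monomial $\prod_u y_{u,z_u}$. Let $V(y)$ be the sum of these monomials. There are at most $Mq^{2r}=n^{O(1)}$ of them. Let $O_i(y)$ indicate that all variables of site $i$ are zero. Define
$$F(y)=V(y)+2\mu\sum_{i=1}^nO_i(y)-\mu ,$$
and let $P$ be proportional to $F$. Note that $\max F=n^{O(1)}$.

Every term of $F$ is fully factorized, and only the last is negative. So $P$ would have an LC model of polynomial size if a single class were allowed a negative weight.

**Lemma 4** *We have $F\ge\mu$. For every partition $\pi$ into at most $k$ groups, $\operatorname{rank}_\pi(F)\le Mq^{2r}+O(n)$.*

**Proof:** Number the groups $p=1,\dots,k$, allowing empty ones. Let $W_p$ be the sum of the monomials of $V$ that lie inside group $p$. Then
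$$F=\mu+\Big(V-\sum_pW_p\Big)+G,\qquad G=\sum_pW_p+2\mu\Big(\sum_iO_i-1\Big).$$
The middle term of $F$ is a sum of monomials. It suffices to write $G$ as a sum of $O(n)$ $\pi$-products.

Let $h_{p,i}$ indicate that group $p$ contains a variable of site $i$ that equals 1, and put $h_p=\sum_ih_{p,i}$. Distinguish $2^k$ cases according to which groups have $h_p\ge n/k$. The indicator of each case is a $\pi$-product, so the cases can be treated separately.

Suppose $h_p\ge n/k$. Choose a variable of group $p$ that equals 1 in each of these $h_p$ sites. Property (T1) gives $W_p\ge2\mu$. Hence
$$G=(W_p-2\mu)+\sum_{p'\ne p}W_{p'}+2\mu\sum_iO_i$$
is a sum of $k+n$ nonnegative products in this case.

In the remaining case, every $h_p$ is at most $h=\lceil n/k\rceil-1$. We have
$$\sum_iO_i-1=\sum_i\Big(O_i+\sum_ph_{p,i}-1\Big)+\sum_p(h-h_p)+(n-1-kh).$$
Every bracket is nonnegative. The bracket for site $i$ is a function of the bits $h_{1,i},\dots,h_{k,i}$, so it is a sum of at most $2^k$ $\pi$-products. Each other bracket depends on at most one group. Q.E.D.

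## 5. The Lower Bound

We construct a linear functional that is negative on $F$ and almost nonnegative on every term that Lemma 2 can produce.

For a labeling $\ell$ and values $z=(z_1,\dots,z_n)$, let $y(\ell,z)$ be the pattern whose ones are exactly the variables $Y_{(i,\ell_i),z_i}$. The signs of the active tests are functions of $z$, and
$$F(y(\ell,z))=\sum_{j\text{ active}}\frac{1-\chi_j}{2}-\mu . \tag{5}$$
For a set $S$ of active tests, put $\chi_S=\prod_{j\in S}\chi_j$. Define
$$\Phi(\ell,z)=\sum_{S\text{ active},\ |S|\le D}\chi_S,\qquad \Lambda(f)=\mathbb E\big[f(y(\ell,z))\,\Phi(\ell,z)\big],$$
where $\ell$ and $z$ are uniform. By (T2) and (4),
$$|\Phi|\le(2m+1)^D\le A^{rD}2^{-rD}. \tag{6}$$

### 5.1 Settled Cells

In this subsection and the next, fix the following data.

- A labeling.
- A partition of the sites into *parts*. Color each block by the part of its site; this determines the bad tests.
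- Nonempty sets $B_i\subseteq\mathbb F_2^b$, one for each site.
- A set $I_0$ of at most $4rs$ sites. It must contain all sites of all active bad tests, and every site with $|B_i|<\eta q$.

Write $B_U=\prod_{i\in U}B_i$, and write $B$ for the product over all sites. A *rectangle* is a subset of $B$ that is a Cartesian product over the parts.

For a set $I$ of sites, let $e(I)$ count the active tests whose sites all lie in $I$. Put
$$\delta(I)=|I|-\tfrac{15}{8}\,r\,e(I).$$
If $|I|\le\gamma n$, then (T4) shows that $I$ cannot contain $\lfloor\gamma n/r\rfloor$ tests. So (T4) applies to the active tests that it does contain, and
$$e(I)\le\frac{16|I|}{31r},\qquad \delta(I)\ge\frac{|I|}{31}\qquad\text{whenever }|I|\le\gamma n. \tag{7}$$

A *cell* is a pair $(I,Q)$, where $I\supseteq I_0$ and $Q$ is a nonempty rectangle on which $z_I$ is constant. We write $\Pr_Q$ and $\mathbb E_Q$ for the uniform distribution on $Q$. The cell is *settled* if every nonempty set $U$ of at most $4rD$ sites outside $I$ satisfies both of the following.

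- (S1) $\delta(I\cup U)\ge\delta(I)$.
- (S2) $\Pr_Q[z_U=a]\le(4\theta^2)^{|U|}/|B_U|$ for all $a$.

**Lemma 5** *Let $(I,Q)$ be settled and let $1\le t\le2D$. Then*
$$\sum_S|\mathbb E_Q\chi_S|\le16^{-rt},$$
*where $S$ runs over the sets of $t$ active tests none of which lies inside $I$.*

**Proof:** Fix such an $S$, and let $U$ be the set of its sites outside $I$. Then $1\le|U|\le2rt\le4rD$. Since $e(I\cup U)\ge e(I)+t$, condition (S1) gives $|U|\ge15rt/8$.

Call a slot of $S$ *private* if its site lies in $U$ and occurs in no other slot of $S$. Every other site of $U$ occurs at least twice. Hence at least $2|U|-2rt\ge7rt/4$ slots are private, and at most $rt/4$ are not.

No test of $S$ is bad, because the active bad tests lie inside $I_0$. So at least $rt/2$ pairs join different parts, and at least $rt/4$ of those have two private slots. A random division of the parts into two sides separates half of these pairs on average. Fix a division that separates at least $rt/8$ of them.

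Write $z_U=(z',z'')$ accordingly. The two halves are independent under $\Pr_Q$. On $Q$ we have
$$\chi_S=\alpha(z')\,\alpha'(z'')\,(-1)^{z'^{\mathsf T}Hz''},$$
where $\alpha$ and $\alpha'$ take values $\pm1$ and $H$ is a matrix over $\mathbb F_2$. Each separated private pair contributes to $H$ a $b\times b$ identity block that is alone in its rows and columns. Hence $\rho=\operatorname{rank}H\ge brt/8$.

After a change of bases, the real matrix with entries $(-1)^{z'^{\mathsf T}Hz''}$ is the Kronecker product of a Hadamard matrix of order $2^\rho$ and an all-ones matrix. Its spectral norm is therefore $(q^{|U|}2^{-\rho})^{1/2}$. As in Chor and Goldreich (1988), we obtain
$$|\mathbb E_Q\chi_S|\le\Big(q^{|U|}2^{-\rho}\sum_a\Pr\nolimits_Q[z_U=a]^2\Big)^{1/2}\le(4\theta^2/\eta)^{|U|/2}q^{-rt/16}\le(16A)^{-rt}.$$
The second step uses (S2) and $|B_i|\ge\eta q$ for $i\in U$. The third uses (3). Finally, there are at most $(2m)^t\le A^{rt}$ sets $S$. Q.E.D.

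**Lemma 6** *If $(I,Q)$ is settled and $|I|\le rD/2$, then $\mathbb E_Q\Phi\ge-2^{-rD}$.*

**Proof:** Let $J$ be the set of active tests inside $I$. Their signs are constant on $Q$, and $|J|\le D/2$ by (7). Write
$$\mathbb E_Q\Phi=\sum_{S\cap J=\emptyset,\ |S|\le D}w_S\,\mathbb E_Q\chi_S,\qquad w_S=\sum_{S'\subseteq J,\ |S'|\le D-|S|}\chi_{S'} .$$
We always have $|w_S|\le2^{D/2}$. For $|S|\le D/2$, the coefficient $w_S$ equals $w=\prod_{j\in J}(1+\chi_j)\ge0$. Lemma 5 gives
$$\mathbb E_Q\Phi\ge w\Big(1-\sum_{t\ge1}16^{-rt}\Big)-2^{D/2}\sum_{t>D/2}16^{-rt}\ge-2^{-rD}.$$
Q.E.D.

### 5.2 Splitting Rectangles

**Lemma 7** *For $z$ uniform on $B$ and any rectangle $R$, we have $\mathbb E[\mathbf 1_R\Phi]\ge-2\cdot2^{-rD}$.*

**Proof:** Divide $R$ into cells $(I_0,Q)$ according to the value of $z_{I_0}$. As long as some cell $(I,Q)$ is unsettled and has $|I|\le rD/2$, split it by one of two rules, discarding empty pieces.

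1. If (S1) fails for $U$, divide $Q$ according to the value of $z_U$, and add $U$ to $I$ in each piece.
2. Otherwise (S2) fails for some $U$ and $a$. The parts are independent under $\Pr_Q$, so we may take $U$ inside a single part. Divide $Q$ into the rectangles where $z_U=a$ and where $z_U\ne a$. Add $U$ to $I$ in the first piece only.

Each new cell has a larger $I$ or a smaller $Q$ than its parent, so the process ends.

Let $\nu(Q)=|Q|/|B|$, and give each cell the potential
$$\Psi(I,Q)=\theta^{\delta(I)}\sqrt{\nu(Q)/|B_I|}.$$
Since $\nu(Q)\le1/|B_I|$, we have $\Psi(I,Q)\ge\theta^{\delta(I)}\nu(Q)$.

When a set $Q$ is divided into pieces $Q_a$ according to the value of $z_U$, the Cauchy–Schwarz inequality gives
$$\sum_a\sqrt{\nu(Q_a)/|B_U|}\le\sqrt{\nu(Q)}.$$
So the initial total potential is at most $\theta^{\delta(I_0)}\le\theta^{4rs}$. Rule 1 lowers $\delta$, and by the same inequality it does not increase the total.

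For Rule 2, let $\tau=\Pr_Q[z_U=a]>(4\theta^2)^{|U|}/|B_U|$. Adding $U$ raises $\delta$ by at most $|U|$. Relative to the parent, the first piece has potential at most
$$\theta^{|U|}\sqrt{\tau/|B_U|}\le\tau\,2^{-|U|}\le\tau/2 .$$
The second has relative potential $\sqrt{1-\tau}\le1-\tau/2$. Again the total does not increase.

Consider a final cell with $|I|>rD/2$. It has $|I|\le9rD/2\le\gamma n$, so (7) gives $\delta(I)>250rs/31>8rs$. The total measure of such cells is therefore at most $\theta^{-4rs}=A^{-rD}$. By (6), they contribute at least $-2^{-rD}$. All other final cells are settled, and by Lemma 6 they contribute at least $-2^{-rD}$ in total. Q.E.D.

### 5.3 Arbitrary Partitions

A partition of the manifest variables may cut through blocks, and it may be tailored to the tests. The randomness of $z$ and $\ell$ deals with both difficulties.

**Lemma 8** *Let $\pi$ divide the manifest variables into at most $K$ groups of size at most $\varepsilon N$. Every $\pi$-product $g$ with $0\le g\le1$ satisfies $\Lambda(g)\ge-5\cdot2^{-rD}$.*

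**Proof:** The factors of $g$ can be rescaled to take values in $[0,1]$. Each is then an average of indicators of its level sets. So we may assume that the factors are indicators.

Let $B_{u,p}$ be the set of values $a$ for which $Y_{u,a}$ lies in group $p$. Generate $(\ell,z)$ in three stages.

1. Color the blocks independently, giving $u$ the color $p$ with probability $|B_{u,p}|/q$.
2. Choose $\ell$ uniformly. Put $B_i=B_{u,p}$, where $u$ is the selected block of site $i$ and $p$ is its color.
3. Choose $z$ uniformly from $\prod_iB_i$.

The resulting pair $(\ell,z)$ is uniform. Given the first two stages, divide the sites into parts by the colors of their selected blocks. The restriction of $y(\ell,z)$ to group $p$ depends only on the values $z_i$ in part $p$. Hence $g(y(\ell,z))$ is the indicator of a rectangle. An active test is bad for this partition of the sites exactly when it is bad for the coloring of stage 1.

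We exclude three events, each determined by the first two stages.

*(a) Some color is used more than $2\varepsilon nL$ times.* Each color is used at most $\varepsilon nL$ times in expectation. By Chernoff's bound, (1) and (4), the probability is at most
$$Ke^{-\varepsilon nL/3}\le e^{-\varepsilon n/5}\le A^{-rD}.$$

*(b) Event (a) does not occur, but at least $s$ bad tests are active.* By (T4), any $s$ given tests are all active with probability at most $L^{-31rs/16}$. By (T3), the probability of (b) is at most
$$(2mL^r)^sL^{-31rs/16}\le(AL^{-15/16})^{rs}\le A^{-rD}.$$

*(c) At least $2rs$ sites have $|B_i|<\eta q$.* The sites have this property independently, each with probability at most $K\eta$. Since $n\le3000rs/\gamma$, inequality (2) bounds the probability by
$$2^n(K\eta)^{2rs}\le A^{-rD}.$$

By (6), the three events together contribute at least $-3\cdot2^{-rD}$ to $\Lambda(g)$. Outside them, the sites of the active bad tests and the sites with $|B_i|<\eta q$ number at most $4rs$. Take these sites as $I_0$ and apply Lemma 7. Q.E.D.

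**Lemma 9** $\Lambda(F)\le-1$.

**Proof:** Fix a labeling. In the setting of Section 5.1, let every site be its own part, and take $B_i=\mathbb F_2^b$. By (T4) with $t=1$, no test is bad, so we may take $I_0=\emptyset$. The cell $(\emptyset,B)$ satisfies (S1) by (7), and it satisfies (S2) trivially. Lemma 5 gives $\mathbb E_B\Phi\ge1/2$.

For an active test $j$, the terms $\chi_S$ and $\chi_{S\cup\{j\}}$ of $\Phi$ cancel after multiplication by $1-\chi_j$. What remains is
$$(1-\chi_j)\Phi=\sum_{|S|=D,\ j\notin S}\big(\chi_S-\chi_{S\cup\{j\}}\big).$$
By Lemma 5, its mean is at most $2\cdot16^{-rD}$. Using (5) and (T2), we get
$$\mathbb E_B[F\Phi]\le2m\,16^{-rD}-\mu/2\le-1 .$$
Averaging over the labelings proves the lemma. Q.E.D.

**Proof of Theorem 3:** Strict positivity and the first statement follow from Lemma 4.

Take a sum-product network for $P$ and rescale it to compute $F$. Replace it by one in which each node has at most two children. The number $\sigma$ of nodes is linear in the original number of edges.

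By Lemma 2, $F$ is a sum of at most $\sigma^K$ products over partitions of the kind allowed in Lemma 8. The products are nonnegative, so each is bounded by $\max F$. Lemmas 8 and 9 give
$$-1\ge\Lambda(F)\ge-5\cdot2^{-rD}\,\sigma^K\max F .$$
Since $rD\ge\gamma n/6$ and $\max F=n^{O(1)}$, it follows that $\sigma\ge2^{\gamma n/(7K)}$ for large $n$. As $N=nLq$, this is $2^{\Omega(N)}$. Q.E.D.

## 6. Conclusions and Future Directions

The number of clusters that a latent variable needs depends on the clusterings used elsewhere in the model. When the local cardinalities are at most two, the cost of this dependence is linear in the degree. In general it can be exponential in the number of manifest variables, in every structure of a given bounded degree at once. Consequently, nonnegative ranks of groupings into boundedly many parts cannot estimate the size of the smallest HLC model, or of the smallest sum-product network, within any subexponential factor.

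Three questions remain. The first concerns approximation. Theorem 3 is about exact representation, as is Zhang's notion of parsimony. We do not know whether it remains true when a constant error in total variation is allowed.

The second concerns the range between Theorems 2 and 3. We do not know whether a constant bound on all the ranks in Theorem 3 is compatible with a superpolynomial lower bound for all HLC models.

The third concerns explicitness. Our tests are chosen at random and the constants are very large, so the theorem makes no prediction for data sets of ordinary size. An explicit example of moderate size would be a useful test for learning algorithms.

## References

[1] Alekhnovich, M. and Razborov, A. (2001). Lower bounds for polynomial calculus: Non-binomial case. *Proceedings of FOCS*.

[2] Alexandrov, B., DeSantis, D., Manzini, G., and Skau, E. (2019). Nonnegative canonical polyadic decomposition with rank deficient factors. arXiv:1909.07570.

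[3] Allman, E. S., Rhodes, J. A., Sturmfels, B., and Zwiernik, P. (2015). Tensors of nonnegative rank two. *Linear Algebra and its Applications*, 473.

[4] Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48(2).

[5] Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2).

[6] de Rezende, S. F., Potechin, A., and Risse, K. (2023). Clique is hard on average for unary Sherali-Adams. *Proceedings of FOCS*.

[7] Draisma, J., Kushilevitz, E., and Weinreb, E. (2011). Partition arguments in multiparty communication complexity. *Theoretical Computer Science*, 412.

[8] Fournier, H., Malod, G., Szusterman, M., and Tavenas, S. (2019). Nonnegative rank measures and monotone algebraic branching programs. *Proceedings of FSTTCS*, 15:1–15:14.

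[9] Göös, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5).

[10] Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. *Proceedings of FOCS*.

[11] Hromkovič, J., Seibert, S., Karhumäki, J., Klauck, H., and Schnitger, G. (2002). Communication complexity method for measuring nondeterminism in finite automata. *Information and Computation*, 172(2).

[12] Hrubeš, P. (2019). On ε-sensitive monotone computations. ECCC Report TR19-034.

[13] Hrushovski, E. (1993). A new strongly minimal set. *Annals of Pure and Applied Logic*, 62(2).

[14] Kong, L., Chen, G., Huang, B., Xing, E. P., Chi, Y., and Zhang, K. (2024). Learning discrete concepts in latent hierarchical models. arXiv:2406.00519.

[15] Kothari, P., Meka, R., and Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proceedings of STOC*.

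[16] Martens, J. and Medabalimi, V. (2014). On the expressive efficiency of sum product networks. arXiv:1411.7717.

[17] Nisan, N. (1991). Lower bounds for non-commutative computation. *Proceedings of STOC*.

[18] Part, F. (2026). Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055.

[19] Poon, H. and Domingos, P. (2011). Sum-product networks: A new deep architecture. *Proceedings of UAI*.

[20] Valiant, L. G. (1980). Negation can be exponentially powerful. *Theoretical Computer Science*, 12(3).

[21] Ye, K. and Lim, L.-H. (2018). Tensor network ranks. arXiv:1801.02662.

[22] Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5, 697–723.
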